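# Synthesis of gradient learners: a sharp step-size condition for cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a cascade of $L\ge2$ stochastic gradient algorithms with real analytic losses, trained simultaneously with step sizes of order $n^{-\gamma}$, converges almost surely whenever it stays bounded, provided that $1-\frac1{2L}<\gamma\le1$. The losses need not be convex, and their critical points need not be isolated. The threshold is exact: for $\frac12<\gamma\le1-\frac1{2L}$ there are polynomial losses for which the weights stay bounded and oscillate forever. Thus $c/n$ is the only power schedule of Robbins–Monro type that works at every depth. The convergence result follows from a pathwise theorem which allows a different exponent in each layer and bounds the fluctuations of every layer. It is applied to layer-wise training of deep networks.

## 1 Introduction

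Many learning systems are assembled from modules, each trained by its own rule on the output of earlier modules that are still learning. Such a system is called a cascade. The basic question is whether modules that converge when trained one after another also converge when trained together.

Consider layers with weights $w^\ell\in\mathbf R^{d_\ell}$, $\ell=1,\dots,L$. Layer $\ell$ has a loss $g_\ell(w^1,\dots,w^\ell)$ and descends it in its own weights only:

$$w^\ell_{n+1}=w^\ell_n-\alpha_\ell(n)\big(\nabla_\ell g_\ell(w^1_n,\dots,w^\ell_n)+\xi^\ell_n\big),\qquad \alpha_\ell(n)=a_\ell n^{-\gamma_\ell},\quad n\ge n_0. \tag{1}$$

Here $a_\ell>0$, $\xi_n$ is the sampling noise, and $\frac12<\gamma_\ell\le1$, as in (Robbins and Monro, 1951). The cascade as a whole is not a gradient algorithm.

Szepesvári proved that Hebbian layers, whose losses are strongly convex quadratics, can be placed after any convergent algorithm (Szepesvári, 1996). He also pointed out that Benaim's analysis of general gradient cascades (Benaim, 1996) identifies the possible limits but does not prove that the weights converge. That is the problem treated here.

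For a single analytic loss, bounded iterates converge when $\gamma>3/4$ (Tadić, 2015) and, under a moment condition, when $\gamma>2/3$ (Dereich and Kassing, 2021). Convergence results for coupled recursions usually require unique stable equilibria or contraction in some of the layers (Borkar, 1997; Shen and Chen, 2022; Chandak, 2025). Without such assumptions one obtains descriptions of limit sets (Borkar, 2024). We know of no earlier theorem giving convergence of (1) for general analytic losses, even for two layers and steps $c/n$.

The difficulty is that a layer can respond to the way in which its input approaches a limit. If the input keeps changing sign as it tends to zero, the next layer may move back and forth forever. One therefore has to prove that the earlier layers do not oscillate, except at an amplitude too small to be detected.

For exact trajectories of autonomous gradient flows, non-oscillation was a long-standing conjecture (Kurdyka et al., 2000), proved recently in (Ding, 2026) and (Do et al., 2026b). These theorems do not apply to (1), whose iterates really do oscillate at the level of the noise. However, our geometric argument follows Ding's strategy. We take from his paper the normal coordinates around a graph, the curved ball chart, the derivative estimates of Lemmas A.4 and A.5, the classification of radii, and the idea of extending one-way levels from spheres into balls. Reparametrizing the energy along points of least slope goes back to (Kurdyka, 1998); see also (Daniilidis and Drusvyatskiy, 2017; Do et al., 2026a).

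The new ingredients are a rescaling that makes a cascade nearly gradient, a non-oscillation theorem for approximate solutions of such time-dependent systems, a removal of the noise that is repeated inside the geometric induction, and the matching counterexample.

Section 2 states the results and Section 3 applies them to layer-wise training. The proofs are in the Appendix. They do not use the non-oscillation theorems just cited.

## 2 Results

Put
$$\beta_\ell=1-\gamma_\ell,\qquad B_\ell=\beta_1+\dots+\beta_\ell,\qquad B_0=0 .$$

*Definable* will mean definable in the real field with restricted analytic functions and real powers. This structure is o-minimal and polynomially bounded (Miller, 1994), and it contains all semialgebraic sets. A curve $x(t)$, defined for large $t$, is *tame* if for every definable set $S$ the point $(t,x(t))$ is eventually in $S$ or eventually outside $S$. Every definable real function has a limit in $[-\infty,\infty]$ along a tame curve. In particular, bounded tame curves converge.

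The convergence results rest on a deterministic theorem.

**THEOREM 2.1** *Let $g_1,\dots,g_L$ be real analytic and let $w_n$ be a bounded solution of (1). Suppose that for some $0<\sigma\le1$*
$$\sum_{j=n_0}^n\xi_j=O(n^{1-\sigma}),\qquad B_L<\sigma,\qquad 2\max_\ell\beta_\ell<\sigma .$$
*Then $w_n$ converges to a point $w_*$ with $\nabla_\ell g_\ell(w_*)=0$ for all $\ell$. Moreover, for every $\varepsilon>0$ there is a tame curve $c$ such that*
$$w^\ell_n-c^\ell(n)=O(n^{B_\ell-\sigma+\varepsilon}),\qquad \ell=1,\dots,L. \tag{2}$$

Call the noise *standard* if there is a filtration, with $w_n$ and $\xi_{n-1}$ measurable for $\mathcal F_n$, such that $E[\xi_n\mid\mathcal F_n]=0$ and $E[|\xi_n|^2\mid\mathcal F_n]$ is bounded by a locally bounded function of $w_n$.

**THEOREM 2.2** *Let the losses be real analytic and the noise standard. Assume that $\gamma_\ell>3/4$ for all $\ell$ and that*
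$$\sum_{\ell=1}^L(1-\gamma_\ell)<\frac12. \tag{3}$$
*Then, almost surely on the event $\sup_n|w_n|<\infty$, the conclusions of Theorem 2.1 hold, with $\sigma=1/2$ in (2).*

Condition (3) cannot be relaxed, even to allow equality.

**THEOREM 2.3** *Suppose that $\gamma_\ell\in(\frac12,1]$ and that (3) fails. Then there are polynomial losses, and a noise consisting of independent random signs acting on one weight of the first layer, with the following property. For every $p<1$ one can choose $n_0$ and $w_{n_0}$ so that, with probability at least $p$, the iterates are bounded and one weight has upper limit $1$ and lower limit $-1$.*

Since $1-\frac1{2L}\ge\frac34$ for $L\ge2$, the two theorems settle the case of a common exponent.

**COROLLARY 2.4** *Let $L\ge2$ and $\gamma_1=\dots=\gamma_L=\gamma\in(\frac12,1]$. Bounded iterates converge almost surely for all analytic losses, standard noises and initial conditions if and only if $\gamma>1-\frac1{2L}$.*

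Condition (3) has a simple interpretation. Between times $n$ and $2n$ the noise averages to about $n^{-1/2}$. The steps of layer $\ell$ add up to about $n^{\beta_\ell}$, so this layer can amplify a fluctuation of its input by that factor. Condition (3) requires the product of the amplifications to be smaller than $\sqrt n$ by a power of $n$. Theorem 2.2 says that nothing else prevents convergence.

The condition is symmetric in the layers, so separating their time scales, in either order, is no substitute for it. With steps $a_\ell/n$, every layer stays within $O(n^{-1/2+\varepsilon})$ of a tame curve at any depth. This is a counterpart, for degenerate non-convex losses, of Szepesvári's result that cascading preserves the rate. The tame curve itself may converge slowly.

One case remains open: (3) holds, but one exponent is at most $3/4$.

## 3 Application: simultaneous layer-wise training

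Let $(x_n,y_n)$ be independent samples from a compactly supported distribution. Consider a network $h_0=x$, $h_\ell=N_\ell(h_{\ell-1},w^\ell)$, in which each module has a local loss $J_\ell(h_{\ell-1},y,w^\ell)$. At every step, all modules take a gradient step on their own losses for the current sample. This is the scheme of decoupled greedy learning (Belilovsky et al., 2020). It includes stacked autoencoders, readouts trained on changing features, and Hebbian layers, for which $J_\ell=\frac12|w^\ell-F(h_{\ell-1},y)|^2$.

Assume that $N_\ell$ and $J_\ell$ are analytic. Then $g_\ell=E[J_\ell]$ is analytic, since the integrand extends holomorphically to a neighbourhood of any compact set. The sampling noise is standard. Hence, for $L\ge2$ and a common exponent $1-\frac1{2L}<\gamma\le1$, bounded weights converge almost surely. In the limit, each module is stationary for the problem it would face with the earlier modules frozen at their limits. No rank or eigenvalue assumption on the features is needed.

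Boundedness is sometimes automatic. Let $h_\ell=\tanh(W_\ell h_{\ell-1})$, and let $J_\ell$ be an analytic function of $(h_\ell,y)$ plus a weight decay $\frac\lambda2|W_\ell|^2$ with $\lambda>0$. The update is then $W_\ell\mapsto(1-\lambda\alpha_\ell)W_\ell+O(\alpha_\ell)$, uniformly in the weights and samples. The weights therefore stay bounded, and they converge almost surely from every initialization.

## Appendix

We first reduce Theorems 2.1 and 2.2 to Proposition A.3. Sections A.2–A.4 prove that proposition, and Section A.5 proves Theorem 2.3. We use the standard properties of o-minimal structures (van den Dries and Miller, 1996): $C^3$ cell decomposition, definable choice, uniform finiteness, and $\dim(\overline S\setminus S)<\dim S$. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$.

### A.1 Rescaling and removal of the noise

Fix a sequence as in Theorem 2.1 and let $d=\sum d_\ell$. Multiply each $g_\ell$ by a compactly supported semialgebraic $C^3$ function of its arguments that equals $1$ near the iterates. The losses are now definable and have bounded derivatives up to order three.

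Choose $\kappa>0$ with $B_L+L\kappa<\sigma$ and $2\beta_\ell+\kappa\le\sigma$ for all $\ell$. Set
$$\eta=t^{-1-\kappa},\qquad \delta_\ell=t^{B_\ell-\sigma+\ell\kappa},\qquad \nu_\ell=B_{\ell-1}+\ell\kappa .$$
Then $\delta_1\le\dots\le\delta_L\to0$, and
$$\alpha_\ell\delta_j/\delta_\ell\lesssim\eta\quad(j<\ell),\qquad \delta_\ell t^{-\nu_\ell}=t^{\beta_\ell-\sigma},\qquad \alpha_\ell\delta_\ell t^{-\nu_\ell}\lesssim\eta. \tag{4}$$
For $X\in\mathbf R^d$ write $\delta X=(\delta_\ell X^\ell)_\ell$, and define
$$F^\ell(t,X)=-\frac{\alpha_\ell}{\delta_\ell}\nabla_\ell g_\ell(\delta X)-\frac{\delta_\ell'}{\delta_\ell}X^\ell .$$
This field is nearly a gradient.

**LEMMA A.1** *There is a definable $C^1$ function $U(t,X,X_0)$ such that*
$$\nabla_XU=-F(t,X)+O(\eta|X-X_0|),\qquad \nabla_{X_0}U=F(t,X_0)+O(\eta|X-X_0|).$$

*Proof.* Take
$$U=\sum_\ell\frac{\alpha_\ell}{\delta_\ell^2}\Big(g_\ell\big((\delta X_0)^{<\ell},\delta_\ell X^\ell\big)-g_\ell(\delta X_0)\Big)+\sum_\ell\frac{\delta'_\ell}{2\delta_\ell}\big(|X^\ell|^2-|X_0^\ell|^2\big).$$
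In both gradients, every error term is $O(\alpha_\ell\delta_j\delta_\ell^{-1}|X-X_0|)$ with $j<\ell$. Apply (4). $\square$

Summation by parts gives $\sum_{j\ge n}\alpha_\ell(j)\xi_j^\ell=O(n^{\beta_\ell-\sigma})$. Subtract this tail from $w_n^\ell$ to obtain $\bar w_n^\ell$. Then
$$\bar w_{n+1}^\ell-\bar w_n^\ell=-\alpha_\ell(n)\nabla_\ell g_\ell(w_n). \tag{5}$$
Interpolate $\bar w$ linearly and put $X^\ell(t)=\bar w^\ell(t)/\delta_\ell(t)$.

Call a function $e(t)$ *small* if $e^\ell=O(t^{-\nu_\ell})$ for all $\ell$. We have $w_{\lfloor t\rfloor}=\delta(X+e)$ with $e$ small. Since also $\alpha_\ell/(t\delta_\ell)\lesssim\eta$, equation (5) gives
$$X'=F(t,X+e)+O(\eta). \tag{6}$$

Let $A(t,x)$ be the block diagonal matrix with symmetric blocks $-\alpha_\ell\nabla_\ell^2g_\ell(\delta x)$. By Taylor's formula and (4), for every small $e$ and every $x$,
$$F(t,X+e)=F(t,X)+A(t,x)e+O\big(\eta(1+|X-x|)\big). \tag{7}$$
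Choose a definable, block diagonal, orthogonal matrix $Q(t,x)$ that diagonalizes $A(t,x)$.

**LEMMA A.2** *Let $x(t)$ be a continuous tame curve such that $Q(t,x(t))$ is locally Lipschitz and has finite variation. Then there is a locally Lipschitz curve $Y=X+o(1)$ with*
$$|Y'-F(t,Y)|\lesssim\eta\,(1+|X-x|)\qquad\text{for almost all large }t.$$

*Proof.* By (6) and (7), it suffices to find a small $\zeta$ with $\zeta'=A(t,x)(\zeta-e)+O(\eta)$ and to set $Y=X+\zeta$.

Work in block $\ell$ and write $\nu=\nu_\ell$. By tameness, each eigenvalue eventually satisfies one of $\lambda_i>2\nu/t$, $\lambda_i<-2\nu/t$ or $|\lambda_i|\le2\nu/t$. Replace those of the last kind by zero, which costs $O(\eta)$. With $\zeta=Qz$ we must solve
$$z_i'=\lambda_iz_i+f_i,\qquad f_i=-\lambda_i(Q^Te)_i-(Q^TQ'z)_i .$$
We seek $z_i(t)=\int_{t_i}^t\exp(\int_s^t\lambda_i)f_i(s)\,ds$, where $t_i$ is a large time $t_0$ if $\lambda_i<0$, and $t_i=\infty$ otherwise. On the range of integration,
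$$(t/s)^\nu\exp\Big(\int_s^t\lambda_i\Big)\le\exp\Big(-\tfrac12\Big|\int_s^t\lambda_i\Big|\Big).$$
Hence, in the norm $\sup_{t\ge t_0}t^\nu|z(t)|$, the term containing $e$ is finite, and the term containing $z$ has operator norm $O(\int_{t_0}^\infty|Q'|)$. For large $t_0$ the contraction principle applies. $\square$

**PROPOSITION A.3** *There is a tame curve $x$ with $|X-x|\to0$.*

*Proof of Theorems 2.1 and 2.2, given the proposition.* The curve $c=\delta x$ is tame, and $w^\ell_n-c^\ell(n)=o(\delta_\ell(n))$. Taking $\kappa$ small gives (2). Since $c$ is bounded, it converges, and so does $w_n$. The limit is stationary by (5), because $\sum_n\alpha_\ell(n)=\infty$.

For standard noise and $\sigma<1/2$, the martingale $\sum n^{\sigma-1}\xi_n$ has summable conditional variances on the event of boundedness. It therefore converges almost surely there. By Kronecker's lemma, Theorem 2.1 applies for all $\sigma<1/2$ sufficiently close to $1/2$. $\square$

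### A.2 Definable germs

Write points of $\mathbf R\times\mathbf R^k$ as $q=(t,p)$, and let $Z_t$ denote the slice of a set $Z$ at time $t$. A definable set is *thin* if it has empty interior. The distance to the empty set is $\infty$. A tangent vector is *spatial* if its time component is zero.

**LEMMA A.4** *For every definable $f(t,p)$ there is a closed thin set $Z$ off which $f$ is $C^1$ and $\operatorname{dist}(p,Z_t)\,|\nabla_pf|\le C|f|$.*

*Proof.* We may assume $k\ge1$. Choose $Z\supset\mathbf R\times\{0\}$ so that, off $Z$, the function $f$ is $C^2$ and the signs of $f$, $\partial_if$ and $\partial_i(\partial_if/f)$, where defined, are locally constant. Suppose $f(q)\ne0$, and put $R=|\partial_if/f|$ and $D=\operatorname{dist}(p,Z_t)$.

The function $R$ is nondecreasing along one of the two segments of length $D/2$ that start at $p$ parallel to the $i$th axis. Thus the ratio of the values of $f$ at its ends, or the inverse ratio, is a definable function $\Lambda(q)\ge e^{RD/2}$. If $RD$ were unbounded, the definable function $s\mapsto\inf\{\Lambda:RD\ge s\}$ would grow exponentially. This contradicts polynomial boundedness. $\square$

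A *type* will be an ultrafilter of definable sets that contains every set $\{t>t_0\}$ and no thin set. A *germ* is a definable function on a member of the type. After the member is shrunk, it is open, and the germ is $C^3$ and has constant sign. Each germ has a limit in $[-\infty,\infty]$ along the type. An $O$-estimate is understood to hold on some member. An $o$-estimate holds with any prescribed positive constant on a suitable member.

A *scale* is a positive germ $r$ with $r\lesssim\operatorname{dist}(p,Z_t)$ for every thin $Z$. A *gauge* is a seminorm $\omega(u)=\sum_i|df_i[u]|$ formed from finitely many bounded germs $f_i$. Applying Lemma A.4 to a germ $f$, and to $f_i-\lim f_i$, gives
$$r\,|df[v]|\lesssim|f|\,|v|,\qquad r\,\omega(v)=o(|v|)\qquad\text{for spatial }v. \tag{8}$$

**LEMMA A.5** *Let $r$ be a scale, and let $y$ range over a closed ball, a sphere, or a product of two of these. Let $G(q,y)$ be definable and $C^1$ on a relatively open definable set, and write $\nabla G$ for its gradient in $y$. The following hold uniformly in $y$.*

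*(a) $r|\partial_qG[v]|\lesssim(|G|+|\nabla G|)|v|$ for spatial $v$.*

*(b) If $G$ is bounded, there is a gauge with $|\partial_qG[u]|\le(1+|\nabla G|)\,\omega(u)$ for all $u$.*

*(c) There is a gauge with $|\partial_qG[u]|\le|\nabla G|\,\omega(u)$ for all $u$, wherever $G=0$.*

*Proof.* Along a definable section $y(q)$,
$$\partial_qG[u]=d\big(G(q,y(q))\big)[u]-\nabla G\cdot dy[u]. \tag{9}$$
Together with (8), this proves all three assertions along each fixed section. If (a) were not uniform, definable choice would give a section violating it. In the same way, $\partial_qG=0$ wherever $G=0$ and $\nabla G=0$.

For (b), consider the covectors $\chi_y=\partial_qG/(1+|\nabla G|)$. For (c), consider $\chi_y=\partial_qG/|\nabla G|$ at the points where $G=0\ne\nabla G$.

These covectors form a bounded set for each $q$ in some member. Otherwise there are an open box, a coordinate vector $u$, and a definable family of sections $y_\Lambda$ over the box with $|\chi_{y_\Lambda}[u]|\ge\Lambda$. By (9), the uniformly bounded maps $(y_\Lambda,G(\cdot,y_\Lambda))$ then have variation at least a constant times $\Lambda$ on almost every segment crossing the box in direction $u$. This is impossible, since their coordinates have a uniformly bounded number of monotone pieces.

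Now choose finitely many definable sections whose covectors form a basis of the span of the $\chi_y$, with at least half the supremal volume. By Cramer's rule, every $\chi_y$ is a combination of them with coefficients of modulus at most $2$. So (b) and (c) follow from the case of a fixed section. $\square$

### A.3 Motion near a graph

Fix $0\le k<d$ and a type $\mathfrak q$ in the variable $b=(t,p)\in\mathbf R\times\mathbf R^k$. Let $P(b)\in\mathbf R^d$ be a germ such that $\partial_pP$ is bounded and $\pi P(t,p)=p$ for a coordinate projection $\pi$. Let the columns of the germ $N(b)$ be an orthonormal basis of the orthogonal complement of the image of $\partial_pP$.

We use two charts of the form $T(q,y)=P+rW$. In both, put $\tau=(|W|^2-1)/2$.

* In the *sphere chart*, $q=(b,r)$ ranges over a type that projects to $\mathfrak q$ and for which the coordinate $r$ is a scale. Here $|y|=1$ and $W=Ny$.
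* In the *ball chart*, $q=b$ and $r=m(b)$, where $m$ is a positive germ with $m=o(\operatorname{dist}(p,Z_t))$ for all thin $Z$. Let $a$ be the vector in the image of $\partial_pP$ with $a\cdot dP[v]=dm[v]$ for spatial $v$. By Lemma A.4, $a=o(1)$. For $|y|\le2$ put
$$W=Ny-\tau a,\qquad \tau=\frac{|y|^2-1}{1+\sqrt{1-|a|^2(|y|^2-1)}} .$$
This value of $\tau$ satisfies $|W|^2=1+2\tau$.

In both charts $\partial_yW=N+o(1)$, and
$$dP[v]\cdot W+\tau\,dr[v]=0\qquad\text{for spatial }v. \tag{10}$$
Let $\omega_0$ be the gauge formed from $t^{-\kappa}$, the spatial partial derivatives of $P$ and $r$, the entries of $N$ and, in the ball chart, those of $a$. Then $|\partial_qW[u]|\lesssim\omega_0(u)$. If $u$ has time component $1$, then also $\eta\lesssim\omega_0(u)$.

For such a vector $u$ put
$$S=r\big(dP[u]\cdot W+\tau\,dr[u]\big),\qquad E=\frac{U(t,T,P)+S}{r^2},\qquad H=|\nabla_yE| .$$
By (10), $S$ does not depend on $u$. The energies $E$ of the two charts agree when $r=m(b)$ and $|y|=1$.

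The form $\langle u,v\rangle=dP[u]\cdot dP[v]+dr[u]\,dr[v]$ satisfies $\langle v,v\rangle\ge|v|^2$ for spatial $v$. For each germ $c(q)$ there is therefore a unique vector $V_c$ with time component $1$ such that
$$\langle V_c,v\rangle=F(t,P)\cdot dP[v]-d(r^2c)[v]\qquad\text{for spatial }v. \tag{11}$$
By (8),
$$|V_c-V_{\tilde c}|\lesssim r\,|c-\tilde c|. \tag{12}$$

In the rest of this section, $(q(t),y(t))$ is a locally Lipschitz path with time coordinate $t$, and $Y=T(q,y)$ satisfies $|Y'-F(t,Y)|\le C\eta r$. Estimates along the path hold at almost every time at which $q(t)$ lies in a suitable member.

**LEMMA A.6** *Along the path,*
$$|y'|\lesssim H+\omega_0(q'),\qquad \nabla_yE\cdot y'\le-\tfrac12H^2+CH\omega_0(q'), \tag{13}$$
*and, for every germ $c$,*
$$|q'-V_c|\lesssim r\big(|E-c|+H+\omega_0(V_c)\big). \tag{14}$$

*Proof.* Fix a time and regard $u=q'$ as a constant vector. Write $R_u=dP[u]+dr[u]W$. Differentiating $Y=T(q,y)$ gives
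$$F(t,T)=R_u+r\,\partial_yW\,y'+O(r\omega_0(u)).$$
Since $\nabla_yS=r(\partial_yW)^TR_u$, Lemma A.1 yields $\nabla_yE=-(I+o(1))y'+O(\omega_0(u))$. This proves (13), and it shows that $F(t,T)=R_u+O(r(H+\omega_0(u)))$.

Let $v$ be a spatial unit vector. The second derivatives $d^2P[u,v]$ and $d^2r[u,v]$ are $O(\omega_0(u))$. Thus, up to errors $O(r(H+\omega_0(u)))$,
$$\partial_v\big(U(t,T,P)\big)=-R_u\cdot(R_v+r\partial_vW)+F(t,P)\cdot dP[v],$$
$$\partial_vS=\frac Sr\,dr[v]+rR_u\cdot\partial_vW .$$
By (10) and $|W|^2=1+2\tau$, we have $R_u\cdot R_v=\langle u,v\rangle+(S/r)\,dr[v]$. Adding the two equations gives
$$\langle u,v\rangle=F(t,P)\cdot dP[v]-\partial_v(r^2E)+O\big(r(H+\omega_0(u))\big).$$
Subtract (11) and apply Lemma A.5(a) to $E-c$. This gives (14) with $\omega_0(u)$ in place of $\omega_0(V_c)$. Finally, $\omega_0(u)\le\omega_0(V_c)+o(|u-V_c|/r)$ by (8), and the last term can be absorbed. $\square$

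**LEMMA A.7** *Let $c$ and $\Delta>0$ be germs, let $G=(E-c)/\Delta$, and suppose that $\Delta\lesssim H$ on $\{|G|<1\}$. Let $\omega\ge\omega_0$ be a gauge satisfying Lemma A.5(b) for $G$ on this set. If $\omega(V_c)=o(\Delta)$, then $G$ strictly decreases along the path while $|G|<1$.*

*Proof.* By (8) and (14), $\omega(q')=o(H)$ there. Hence (13) gives $G'\le-(\frac12-o(1))H^2/\Delta<0$. $\square$

We now divide the values of the energy into finitely many groups. Let $h(q,s)$ be the minimum of $H$ on the level $\{E(q,\cdot)=s\}$, and let $y_*(q,s)$ be a definable minimizer. Cell decomposition provides germs $c_1<\dots<c_J$, which include the endpoints of the components of the range of $E$, with the following property. On each band $c_j<s<c_{j+1}$ in the range, $h$ and the coordinates of $y_*$ are $C^1$ and monotone in $s$.

Differentiating $E(q,y_*)=s$ gives $h\,|\partial_sy_*|\ge1$. Hence a signed sum $\varphi_j$ of the coordinates of $y_*$ is bounded and satisfies
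$$\partial_s\varphi_j\ge1/h. \tag{15}$$
Integrate (15) from $s$ to the end of the band towards which $h$ is nonincreasing. The result is
$$\min_j|E-c_j|\lesssim H. \tag{16}$$

Put $\mu_j=(c_j+c_{j+1})/2$, $\Delta_j=(c_{j+1}-c_j)/4$, $G_j=(E-\mu_j)/\Delta_j$ and $V_j=V_{\mu_j}$. Fix one gauge $\omega\ge\omega_0$ that satisfies

* Lemma A.5(b) for every $\varphi_j(q,E)$, and for every $G_j$ on $\{|G_j|<1\}$;
* Lemma A.5(c) for the function $E(q,y)-E(q,\tilde y)$ of the pair $(y,\tilde y)$.

Call the $j$th gap *wide* if $\omega(V_j)=o(\Delta_j)$. By (16) and Lemma A.7, the levels $G_j=\theta$, $|\theta|<1$, of a wide gap can be crossed only downwards. For any other gap, (8) and (12) give $\Delta_j\lesssim\omega(V_{c_j})\asymp\omega(V_{c_{j+1}})$.

A *cluster* is an interval $(\mu_i-\Delta_i,\mu_j+\Delta_j)$, where $i<j$ are consecutive wide gaps. We include the two unbounded intervals of this kind, or the whole line if no gap is wide. Neighbouring clusters overlap. In each cluster choose one of the $c_j$, call it $c$, and call $V=V_c$ the *velocity* of the cluster.

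While $E$ lies in the cluster, (16) gives $|E-c|\lesssim H+\omega(V)$. Hence
$$|q'-V|\lesssim r\,(H+\omega(V)). \tag{17}$$
If $j$ is a wide gap bordering the cluster, then $\omega(V)=o(\Delta_j)$, and (12) gives
$$|V-V_j|\lesssim r\Delta_j. \tag{18}$$

**LEMMA A.8** *There are a member $\mathcal A$ and a constant $C$ such that*
$$\int_I\Big(|y'|+\frac{|q'-V|}r\Big)\,dt\le C$$
*on every time interval $I$ on which $q\in\mathcal A$ and $E$ stays in one cluster, of velocity $V$. If $q(t)$ is eventually in every member, then $|y'|$ and $\tilde\omega(q')$ are integrable at infinity for every gauge $\tilde\omega$.*

*Proof.* We may take $I$ compact. Write $\omega_V=\omega(V)>0$ and $\Lambda=\int_I(H+\omega_V)$.

For a bounded germ $f$, (8) and (17) give $df[q']=df[V]+o(H+\omega_V)$. The germ $df[V]$ has constant sign, and $\int_Idf[q']$ is bounded. Therefore every gauge satisfies
$$\int_I\big(\tilde\omega(V)+\tilde\omega(q')\big)\le C+o(\Lambda). \tag{19}$$
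Also $\omega(q')\le2\omega_V+o(H)$.

We claim that $\int_IH\lesssim1+\int_I(\omega_V+\tilde\omega(q'))$ for some gauge $\tilde\omega$. Fix a large constant $K$. Subdivide the bands in the range of $E$ into finitely many bands $s_-<s<s_+$, on each of which either $h>K\omega_V$ or $h\le K\omega_V$.

*Bands with $h>K\omega_V$.* Put $\Psi=\varphi_j(q,E)$. By (15), $|\nabla\Psi|\ge1$. For large $K$, (13) and the choice of $\omega$ give
$$\Psi'\le-|\nabla\Psi|\big(H/2-C\omega(q')\big)\le-H/4 .$$

*Bands with $h\le K\omega_V$.* Put $\Psi=(E-s_-)/\omega_V$, which is bounded by (15). At the minimizer $y_*$ on the current level we have $|\nabla\Psi|\le K$. By Lemma A.5(b), $|\partial_q\Psi(q,y_*)[u]|\le\tilde\omega(u)$ for some gauge. By the second requirement on $\omega$, the values of $\partial_q\Psi[u]$ at $y$ and at $y_*$ differ by at most $2H\omega(u)/\omega_V$. Hence
$$\Psi'\le\frac{-H^2/2+CH\omega(q')}{\omega_V}+\tilde\omega(q')\le-H+C\omega_V+\tilde\omega(q').$$

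In both cases $\Psi$ is a bounded, strictly increasing function of $E$ for fixed $q$. Its limits at $s_\pm$ are bounded germs $\psi_\pm(q)$. Extend $\Psi$ by $\psi_-$ below the band and by $\psi_+$ above it. The extension is continuous, by Dini's theorem.

Let $O\subset I$ be the set of times at which $E$ is in the open band. Split $I$ into finitely many intervals, on each of which either $E<s_+$ throughout or $E>s_-$ throughout. On such an interval $\Psi-\psi_-$, respectively $\Psi-\psi_+$, vanishes off $O$. Integrate the differential inequality over the components of $O$ and sum over all the intervals. The increments of $\Psi$ telescope, leaving
$$\int_OH\lesssim1+\int_I\big(\omega_V+\tilde\omega(q')+|d\psi_-[q']|+|d\psi_+[q']|\big).$$

*Dividing levels.* At almost every time at which $E$ equals one of the finitely many dividing germs $s(q)$, we have $(E-s)'=0$. Lemma A.5(c) and (13) then give $H\lesssim\tilde\omega(q')$ for some gauge. This proves the claim.

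Together with (19), the claim gives $\Lambda\le C+o(\Lambda)$. So $\Lambda$ is bounded once $\mathcal A$ is small enough, and the first assertion follows from (13) and (17).

A path that is eventually in every member crosses each level $G_j=0$ of a wide gap at most once at late times. It therefore remains in one cluster from some time on. The second assertion now follows from the first and (19). $\square$

### A.4 Proof of Proposition A.3

Let $M\subset\mathbf R\times\mathbf R^d$ be definable, with nonempty slices for large $t$. Its *rank* is the eventual dimension of $M_t$. Put $d_M(t)=1+\operatorname{dist}(X(t),M_t)$. We prove the following two statements by induction on the rank $k<d$.

**(i)** There is a tame curve $x$ with $|X-x|=o(d_M)$.

**(ii)** There is a locally Lipschitz curve $Y=X+o(1)$ with this property. If $\Phi$ is bounded, definable and $C^1$ on an open definable set containing $(t,Y(t))$ for large $t$, and $|\nabla_X\Phi(t,Y(t))|\lesssim1/d_M$, then $\Phi(t,Y(t))$ has finite variation on a half-line.

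If (i) holds for a set $Z$, then $d_M/d_Z$ has a limit in $[0,\infty]$ for every $M$, because $X$ may be replaced in this ratio by the tame curve. Also, if $d_Z\lesssim d_M$, then (i) and (ii) for $Z$ imply them for $M$. Consequently the two statements pass to finite unions.

Up to a set of smaller rank, $M$ is a finite union of graphs $\{(t,P(t,p)):(t,p)\in D\}$, with $D$ open, $P$ of class $C^3$, $\partial_pP$ bounded and $\pi P=p$. Indeed, each tangent $k$-plane has uniformly bounded slope over some coordinate plane, and cell decomposition does the rest. We may therefore assume that $M$ is one such graph, and that $d_M=o(d_Z)$ for every $Z$ of smaller rank.

**The base is tame.** Suppose $k\ge1$, and let $Z'$ be a closed thin set containing $\partial D$ and $\mathbf R\times\{0\}$. The slices $Z_t=\{x\in\overline{M_t}:\pi x\in Z'_t\}$ define a set of rank less than $k$. Choose $p_0$ with $|X-P(t,p_0)|\le d_M$, and lift to $M_t$ a shortest segment from $p_0$ to $Z'_t$. The lift ends in $Z_t$, so $d_Z\lesssim d_M+\operatorname{dist}(p_0,Z'_t)$. It follows that, whenever $|p-\pi X|\lesssim d_M$,
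$$d_Z\lesssim\operatorname{dist}(p,Z'_t),\qquad d_M=o\big(\operatorname{dist}(p,Z'_t)\big). \tag{20}$$
Thus the continuous curve $(t,\pi X)$ eventually avoids the boundary of any definable set. It determines a type $\mathfrak q$ containing $D$. Every curve within $O(d_M)$ of it has the same type, and $|X-P(t,\pi X)|\lesssim d_M$. For $k=0$ these conclusions are immediate.

**Removing the noise.** For $k\ge1$, choose $Z'$ so that it also satisfies Lemma A.4 for the entries of $Q(t,P(t,p))$. Let $Y_Z$ be the curve supplied by (ii) for the corresponding set $Z$. By (20), statement (ii) applies to $\Phi(t,X)=Q(t,P(t,\pi X))$. Hence Lemma A.2 applies to the tame curve $x=P(t,\pi Y_Z)$. For $k=0$ it applies to the definable curve $x=P(t)$. In either case we obtain $Y=X+o(1)$ with
$$|Y'-F(t,Y)|\lesssim\eta\,d_M. \tag{21}$$

**Coordinates.** By Lemma A.4 and (20), $\partial_p^2P=o(1/d_M)$ within distance $O(d_M)$ of $\pi Y$. The function $p\mapsto|Y-P(t,p)|^2$ is therefore uniformly convex there, and it is at least $|\pi Y-p|^2$ everywhere. So it has a unique minimizer, which is locally Lipschitz in $t$ by the implicit function theorem. Let $b(t)$ be the resulting base point and put $\rho=|Y-P(b)|$. Then $1+\rho\asymp d_M$. When $\rho>0$, this gives sphere coordinates for $Y$ with $q=(b,\rho)$.

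Let $m\ge1$ be the radius of a ball chart, and suppose $\rho<\frac32m(b)$. On the spatial ball of radius $m(b)$ about $b$, the function
$$p\mapsto|Y-P|^2/m+m$$
has Hessian at least $(2-o(1))/m$, and its gradient at $b$ is $o(1)$. It thus has a unique critical point $z$ there. This point is at distance $o(m)$ from $b$ and is locally Lipschitz in $t$.

The critical point equation is exactly (10) for $W=(Y-P(z))/m(z)$. Hence $Y=T(z,y)$ in the ball chart, where $y=N^TW$ and $|y|=\rho/m+o(1)$. When $\rho=m(b)$ we have $z=b$, so the two charts give the same energy. By (21), the hypothesis on the path in Section A.3 holds in the ball chart, and in the sphere chart when $\rho\ge1$.

**Case 1: some positive germ $m$ satisfies $0<\limsup(1+\rho)/m(b)<\infty$.** Multiply $m$ by a constant so that $1+\rho\le m$ eventually. For each thin $Z'$, the germ $m/\operatorname{dist}(p,Z'_t)$ tends to zero on a sequence of times by (20), and hence along $\mathfrak q$. So $m$ defines a ball chart, which contains the path at all late times.

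By Lemma A.8, $y$ has finite length and a limit $y_\infty$. Then $(1+\rho)/m$ converges, necessarily to a positive number, so $r\asymp d_M$. The curve $x=T(q,y_\infty)$ is tame and satisfies (i).

For (ii), put $G=\Phi(t,T(q,y))$. Along the path $|\nabla_yG|\lesssim r/d_M\lesssim1$. Lemma A.5(b) gives $|G'|\lesssim|y'|+\tilde\omega(q')$, which is integrable by Lemma A.8.

**Case 2: there is no such germ.** Every positive germ then belongs to one of the classes
$$\mathcal L=\{m:\limsup(1+\rho)/m=\infty\},\qquad \mathcal U=\{m:(1+\rho)/m\to0\}.$$
We have $1\in\mathcal L$. The class $\mathcal U$ contains the distances in (20) or, if $k=0$, a large power of $t$. Every element of $\mathcal L$ is of smaller order than every element of $\mathcal U$, and so is the radius of a ball chart. By cell decomposition, the sets
$$\{(b,r):b\in D',\ m_-(b)<r<m_+(b)\},\qquad D'\in\mathfrak q,\quad m_-\in\mathcal L,\quad m_+\in\mathcal U, \tag{22}$$
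generate a type $\mathfrak p$.

The coordinate $r$ is a scale for $\mathfrak p$. To see this, let $Z'\supset\partial D'$ satisfy Lemma A.4 for $m_\pm$. Suppose that $b\in D'$ and
$$4m_-<r<\min\big(m_+/4,\ \varepsilon\operatorname{dist}(p,Z'_t)\big),$$
with $\varepsilon$ small. Then the spatial ball of radius $r/2$ about $(b,r)$ lies in (22). We may therefore use the sphere chart over $\mathfrak p$.

**LEMMA A.9** *In Case 2, $\rho/m(b)\to\infty$ for every $m\in\mathcal L$.*

*Proof.* Fix a set $\mathcal A$ of the form (22), with $m_-\ge1$, on which Lemma A.8, estimate (18) and the one-way property of the wide gaps hold.

For each wide gap choose a cut level $G_j=\theta_j$ with $|\theta_j|<1$. The cut levels divide any time interval spent in $\mathcal A$ into at most $J$ subintervals, each spent in one cluster. Writing $V$ for the velocity of the current cluster, we have
$$\int\frac{|q'-V|}r\,dt\le C_0, \tag{23}$$
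where $C_0$ does not depend on the interval or on the $\theta_j$. Fix $K$ with $\log K>2C_0+1$.

Suppose the lemma fails. Then there is $m\in\mathcal L$, $m>m_-$, such that $\rho<m$ at arbitrarily late times. Put $m_i=K^im$. Every annulus $m_i\le r\le m_{i+1}$, $i\ge0$, is traversed in both directions at arbitrarily late times, and these traversals lie in $\mathcal A$.

Let $\lambda(u)=d\log(r/m)[u]$. A gauge at $\mathfrak q$ acts on a vector through its $b$-component. On each fixed annulus, along $\mathfrak q$, spatial vectors satisfy
$$|\lambda(v)|\le2|v|/r,\qquad \tilde\omega(v)=o(|v|/r)\quad\text{for every gauge }\tilde\omega\text{ at }\mathfrak q. \tag{24}$$
Call a wide gap $j$ *strong* if, for some $i$, the following hold along $\mathfrak q$ at $r=m_i(b)$:
$$|\lambda(V_j)|\lesssim\Delta_j,\qquad \tilde\omega(V_j)=o(\Delta_j)\quad\text{for every gauge }\tilde\omega\text{ at }\mathfrak q .$$
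Call the other wide gaps *weak*.

*Step 1: a strong gap extends into the ball.* Use the ball chart of radius $m_i$, and evaluate $\mu_j$, $\Delta_j$ and $V_j$ at $r=m_i(b)$. Let $V_j^b$ be the $b$-component of $V_j$. Comparing (11) in the two charts gives, in the ball chart,
$$\langle V^{\rm ball}_{\mu_j}-V_j^b,v\rangle=m_i\,\lambda(V_j)\,dm_i[v].$$
Hence $|V^{\rm ball}_{\mu_j}-V_j^b|\lesssim m_i\Delta_j$. By (8) and (12), every level $c=\mu_j+\theta\Delta_j$ with $|\theta|<1$ satisfies $\tilde\omega(V_c^{\rm ball})=o(\Delta_j)$ for every gauge at $\mathfrak q$.

Choose $\theta=\theta_j$ different from the finitely many limits of $(c^{\rm ball}_s-\mu_j)/\Delta_j$, where the $c^{\rm ball}_s$ are the germs in (16) for the ball chart. Then Lemma A.7 applies in the ball to $c$ and a small constant multiple of $\Delta_j$.

Let $\Gamma(t)$ be $(E-\mu_j)/\Delta_j$, computed in the sphere chart when $\rho\ge m_i$ and in the ball chart when $\rho\le m_i$. The two definitions agree when $\rho=m_i$. Thus $\Gamma$ is locally Lipschitz, and at late times it strictly decreases whenever it is near $\theta_j$. So $\Gamma-\theta_j$ eventually has constant sign.

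Use these $\theta_j$ as the cut levels of the strong gaps. Then there is $i_0$ such that, at all late times with $\rho\ge m_{i_0}$, the current cluster belongs to one fixed chain of clusters joined by weak gaps.

*Step 2: choice of an annulus.* Let $\varepsilon>0$ be small, and let $n_1$ be an integer to be chosen. By the definition of a weak gap, there is a gauge $\tilde\omega=\sum_s|df_s|$ at $\mathfrak q$ such that
$$\Delta_j\le\tilde\omega(V_j)+\varepsilon|\lambda(V_j)|\qquad\text{for all weak }j \tag{25}$$
at each of the radii $m_{i_0},\dots,m_{i_0+n_1}$. We may assume that $\tilde\omega$ has at most $k+1$ terms: keep a basis of maximal volume among the $df_s$ and multiply by a constant.

For fixed $b$, regard as functions of $r$ the truth values of (25) and the signs of $\lambda(V)$ and $df_s[V]$, for all cluster velocities $V$. These conditions belong to one fixed definable family, whose parameters are $b$, $\varepsilon$ and the covectors $df_s(b)$ and $d\log m(b)$. The number of radii at which they change is therefore bounded independently of $n_1$, $\varepsilon$ and $\tilde\omega$.

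Take $n_1$ larger than twice this bound. Then, for $b$ in a member of $\mathfrak q$, there is one fixed annulus $m_i\le r\le m_{i+1}$, $i\ge i_0$, on which (25) holds throughout and all these signs are constant.

*Step 3: this annulus cannot be traversed in both directions.* Consider a late traversal, and one of its subintervals spent in a cluster of velocity $V$. Each $f_s(b(t))$ converges. By (23), (24) and the constancy of the signs,
$$\int\tilde\omega(V)=o(1),\qquad \int|\lambda(V)|\le\log K+2C_0 .$$
Put $\Theta(V)=\tilde\omega(V)+\varepsilon|\lambda(V)|$.

Suppose that a weak gap $j$ joins this cluster to one of velocity $\tilde V$. For small $\varepsilon$, (18), (24) and (25) give successively
$$\Delta_j\le2\Theta(V),\qquad |\tilde V-V|\lesssim r\Theta(V),\qquad \Theta(\tilde V)\le2\Theta(V).$$
Fix one velocity $V_*$ of the chain. Iterating along the chain gives $|V-V_*|\le C_1r\Theta(V)$, with $C_1$ independent of $\varepsilon$. Over the whole traversal, therefore,
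$$\Big|\int\lambda(q')-\int\lambda(V_*)\Big|\le2C_0+2C_1J\varepsilon(\log K+2C_0)+o(1)<\log K,$$
provided that $\varepsilon$ was chosen small enough. But $\int\lambda(q')$ takes both values $\pm\log K$ on arbitrarily late traversals, while $\lambda(V_*)$ has constant sign. This is a contradiction. $\square$

By Lemma A.9, $(b,\rho)$ is eventually in every member of $\mathfrak p$, and $r=\rho\asymp d_M$. Lemma A.8 now gives (i) and (ii) exactly as in Case 1. This completes the induction.

Finally, for each $Z$ of rank less than $d$, statement (i) shows that $d_Z$ has a limit in $[1,\infty]$. If one of these limits is finite, (i) is the assertion of the proposition. Otherwise the continuous curve $(t,X(t))$ eventually avoids the boundary of every definable set, and $X$ itself is tame. $\square$

### A.5 Proof of Theorem 2.3

Give zero loss to all layers after the first one with $B_\ell\ge1/2$. We may thus assume $B_{L-1}<1/2\le B_L$, where $L\ge2$. Let $\nu=1/2-B_{L-1}$ and fix an integer $k\ge1/\nu$. Choose $\theta>0$ such that $2\theta$ is at most $\nu$ and at most every positive $\beta_\ell$. Put $\varepsilon=\theta/4$.

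A layer $\ell<L$ with $\beta_\ell>0$ has two weights $z_\ell,u_\ell$ and the loss
$$g_\ell=\frac1{a_\ell}\Big(\frac{\beta_\ell z_\ell^{k+2}}{k(k+2)}+\frac{z_\ell^ku_\ell^2}2\Big)-u_{\ell-1}u_\ell .$$
If $\beta_\ell=0$, it has one weight $u_\ell$ and the loss $u_\ell^2/(2a_\ell)-u_{\ell-1}u_\ell$. In the first layer the last term is omitted, and the noise on $u_1$ is $-u_{0,n}$, where the $u_{0,n}$ are independent uniform signs. The last layer has one weight $v$ and the loss
$$g_L=-u_{L-1}(v-v^3/3).$$
Start at a large time $n_0$ from $u_\ell=v=0$ and $z_\ell=n_0^{-\beta_\ell/k}$.

**Comparison with a linear cascade.** Define $\bar u_{0,n}=u_{0,n}$ and, for $1\le\ell<L$,
$$\bar u_{\ell,n}=\frac{a_\ell}{n-1}\sum_{j=n_0}^{n-1}j^{\beta_\ell}\,\bar u_{\ell-1,j}. \tag{26}$$
Equivalently, $\bar u_{\ell,n+1}=(1-1/n)\bar u_{\ell,n}+\alpha_\ell(n)\bar u_{\ell-1,n}$.

Let $\Omega_0$ be the event that $|\sum_{j=n_0}^nu_{0,j}|\le n^{1/2+\varepsilon}$ for all $n\ge n_0$. By Hoeffding's inequality, its probability tends to $1$ as $n_0\to\infty$. We claim that on $\Omega_0$, with constants independent of $n_0$,
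$$\bar u_{\ell,n}=O(n^{B_\ell-1/2+\varepsilon}),\qquad u_{\ell,n}-\bar u_{\ell,n}=O(n^{B_\ell-1/2+\varepsilon-\theta}). \tag{27}$$

The first bound follows from (26), using summation by parts for $\ell=1$. For the second, use induction on $\ell$ and write $D_n=u_{\ell,n}-\bar u_{\ell,n}$. Let $\beta=\beta_\ell>0$. As long as
$$|D_n|\le n^{B_\ell-1/2+\varepsilon},\qquad z_{\ell,n}>0,\qquad \tfrac12\le n^\beta z_{\ell,n}^k\le2,$$
we have $(u_{\ell,n}/z_{\ell,n})^2=O(n^{-\theta})$. The update of $z_\ell$ then gives
$$z_{\ell,n+1}^{-k}-z_{\ell,n}^{-k}=n^{\beta-1}\big(\beta+O(n^{-\theta})\big).$$
Hence $n^\beta z_{\ell,n}^k=1+O(n^{-\theta})$, and
$$D_{n+1}=(1-1/n)D_n+O(n^{B_\ell-3/2+\varepsilon-\theta}).$$
Multiplying by $n$ and summing gives (27). For large $n_0$ these estimates reproduce the provisional bounds at the next step, so they hold for all $n$. When $\beta_\ell=0$, the recursion for $D_n$ holds directly. In particular, all weights of the first $L-1$ layers tend to zero on $\Omega_0$.

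**The last layer.** Its update is $v_{n+1}=v_n+h_n(1-v_n^2)$, where $h_n=\alpha_L(n)u_{L-1,n}$. On $\Omega_0$, for large $n_0$, we have $|h_n|\le1/4$ and $\sum h_n^2<\infty$. Thus $|v_n|<1$ and
$$\operatorname{artanh}v_{n+1}=\operatorname{artanh}v_n+h_n+O(h_n^2). \tag{28}$$

Write
$$S_n=\sum_{j=n_0}^{n-1}\alpha_L(j)\bar u_{L-1,j}=\sum_iA_{n,i}\,u_{0,i},\qquad s_n^2=\sum_iA_{n,i}^2 .$$
All coefficients in (26) are deterministic and nonnegative. By induction on $\ell$, the coefficient of $u_{0,i}$ in $\bar u_{\ell,j}$ is at least a constant times $i^{B_\ell-1}$ for $2^\ell i\le j<2^{\ell+1}i$. Hence $i^{B_L-1}\lesssim A_{n,i}$ when $2^Li\le n$. Since $B_L\ge1/2$, it follows that $s_n\to\infty$ and $n^{B_L-1/2}\lesssim s_n$. Consequently
$$\sum_{j<n}j^{B_L-3/2-\theta/2}=o(s_n). \tag{29}$$
By (27)–(29), $\operatorname{artanh}v_n=S_n+o(s_n)$ on $\Omega_0$.

For fixed $i$, the coefficient of $u_{0,i}$ in $\bar u_{\ell,j}$ is $O(j^{B_\ell-1+\varepsilon})$. So (29) also gives $A_{n,i}=o(s_n)$. By Kolmogorov's zero–one law, $\limsup S_n/s_n$ is almost surely constant.

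Since $E S_n^4\le3s_n^4$, the Paley–Zygmund inequality and symmetry give $P(S_n\ge s_n/2)\ge3/32$. The constant is therefore at least $1/2$. By symmetry, $\liminf S_n/s_n\le-1/2$ almost surely. Hence $\limsup v_n=1$ and $\liminf v_n=-1$ almost surely on $\Omega_0$. $\square$
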